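# A Stable Mean of Attributed Graphs with Optimal Worst-Case Sample Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for the Fréchet mean of graphs need geometric assumptions on the distribution. This contribution determines what can be achieved when the definition of the mean is also free. We construct a mean of attributed graphs of order $n$ that is unique and obeys the strong law of large numbers for every distribution with a finite first moment. It equals the Fréchet mean for sufficiently concentrated distributions. For every distribution of finite variance $\sigma^2$, it satisfies a Gaussian central limit theorem, and its mean squared error from $N$ graphs is $O(n^4\sigma^2/N)$. Conversely, take any rule that assigns a graph to each distribution and returns $X$ for the point mass at $X$. Every estimator of it has mean squared error of order at least $\min\{1,n^4/N\}\,\sigma^2$ for some distribution on graphs with real weights. Thus, in the worst case, $\Theta(n^4/\varepsilon^2)$ graphs are necessary and sufficient to reduce the error to a small fraction $\varepsilon$ of $\sigma$.

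## 1 Introduction

Averaging is the basic step in prototype learning, central clustering and principal component analysis of graphs [3,10,12]. The usual average is the Fréchet mean. Jain and Obermayer [11] set out to establish for it the two results that justify averaging in a vector space, the law of large numbers and the central limit theorem. They represented graphs as points of an orbifold and showed that the Fréchet mean behaves like a Euclidean mean for distributions in a narrow cone.

Later results also impose conditions. Uniqueness and asymptotic normality hold under restrictions on the support [10,13], errors of order $\sigma^2/N$ hold when geodesics can be extended [14], and generic samples have a unique mean [16]. Some condition is unavoidable. Already on circles and spheres, mass near the cut locus can change the limit law and slow down convergence [6,8]. Near a distribution with several Fréchet means, no estimator is uniformly accurate [9].

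These negative results concern means defined by minimizing an expected loss. This paper asks whether *any* mean of graphs obeys both limit theorems under moment conditions alone, and at what cost. We (1) construct such a mean, (2) show that its Lipschitz constant with respect to the Wasserstein distance is $O(n^2)$, (3) bound its mean squared error by $O(n^4\sigma^2/N)$, and (4) prove that no mean improves the order of the first bound, nor that of the second for $N\ge n^4$.

The idea is to average each graph over its near-symmetries, at a scale set by its distance from the population. This removes the ambiguity of alignments. The main step is a sharp inequality for permutation groups acting on pairs of vertices, which bounds how much the averaging changes a graph.

Several ingredients have precedents. Lipschitz barycenter maps are a standard tool in nonpositive curvature [15,17]. For point patterns, a Lipschitz mean results from Almgren's embedding and retraction [4]. Groups generated by short motions are used to embed orbifolds in [7]. Our lower bound combines the topological obstruction to means on a circle [1,5] with Le Cam's two-point method [18].

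Section 2 fixes the representation of graphs, Section 3 states the results, and Section 4 concludes. The appendix contains all proofs.

## 2 Representation of Attributed Graphs

We use the model of [11]. Let $n\ge2$ and let $\mathbb E\neq\{0\}$ be a finite-dimensional Euclidean space of attributes. The representation space $\mathcal X=\mathbb E^{n\times n}$ carries the Frobenius norm. The group $\Gamma$ of all permutations of the vertices acts orthogonally by $(gx)_{g(i)g(j)}=x_{ij}$.

An *attributed graph* is an orbit $X=[x]$, and the elements of the orbit are its *representations*. The set $\mathcal G=\mathcal X/\Gamma$ of graphs has the metric

$$d(X,Y)=\min\{\|x-y\|:x\in X,\ y\in Y\}.$$

A minimizing pair is *optimally aligned*. For $y\in\mathcal X$, let $x_y(X)$ be the representation of $X$ closest to $y$, with ties broken lexicographically. The *injectivity radius* of $Z=[z]$ is $r_Z=\frac12\min_{g\ne1}\|gz-z\|$.

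By $\mathcal P_1$ and $\mathcal P_2$ we denote the distributions on $\mathcal G$ with finite first and second moments. The *Wasserstein distance* $W(P,Q)$ is the minimum of $\mathbf E\,d(X,X')$ over all couplings of $P$ and $Q$. The *variance* of $P\in\mathcal P_2$ is

$$\sigma(P)^2=\min_{Y}\int d(X,Y)^2\,dP(X),$$

and the minimizers are the *Fréchet means* of $P$. We write $P_N$ for the empirical distribution of independent graphs $X_1,\dots,X_N$ with law $P$. The letters $c$ and $C$ denote positive absolute constants. In particular, they do not depend on $\mathbb E$.

## 3 The Stable Mean

### 3.1 Means and Their Risk

To make the lower bounds as strong as possible, we require very little of a mean. A *mean* is any map $\mu:\mathcal P_2\to\mathcal G$ such that $\mu(\delta_X)=X$ for every point mass $\delta_X$. Continuity is not assumed.

The *risk* $R_N(\mu)$ is the infimum of all $R$ for which some measurable estimator $T:\mathcal G^N\to\mathcal G$ satisfies

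$$\mathbf E\,d\big(T(X_1,\dots,X_N),\mu(P)\big)^2\le R\,\sigma(P)^2\qquad\text{for all }P\in\mathcal P_2.\tag{1}$$

In a Euclidean space of any dimension, the expectation satisfies (1) with $R=1/N$. Any selection of Fréchet means satisfies (1) with $T=X_1$ and $R=1$.

### 3.2 Near-Symmetries of a Graph

For $x\in\mathcal X$ and $t\ge0$, let $\Gamma_t(x)$ be the group *generated* by all $g\in\Gamma$ with $\|gx-x\|\le t$. Let

$$\Pi_t(x)=\frac1{|\Gamma_t(x)|}\sum_{g\in\Gamma_t(x)}g$$

be the orthogonal projection onto its fixed subspace. Products of generators can move $x$ much farther than $t$. The first theorem bounds this effect.

**Theorem 1 (Near-Symmetries).** *For all $x\in\mathcal X$ and $t\ge0$,*

$$\|x-\Pi_t(x)x\|\le 60\,n^2\,t.$$

The order $n^2$ is attained (Section A.6). Following arbitrary paths between entries of $x$ gives only $n^3$. The proof instead finds paths that reuse generators, so that many steps are charged to the same bound $\|gx-x\|\le t$.

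### 3.3 Definition and Properties of the Stable Mean

Fix a smooth probability density $\omega\le2$ on $\mathbb R$ with support in $[1,2]$. The *smoothing* of $x$ at scale $\tau\ge0$ is

$$\Phi(x,\tau)=\int_1^2\omega(v)\,\Pi_{v\tau}(x)\,x\;dv .$$

For $P\in\mathcal P_1$, put

$$s_P(Y)=\int d(X,Y)\,dP(X),\qquad s_P^*=\min_Y s_P(Y).$$

The minimum is attained because closed balls in $\mathcal G$ are compact. The minimizers are the *medians* of $P$. For $y\in\mathcal X$, define

$$\Psi_y(X,\tau)=\Phi(x_y(X),\tau),\qquad b(P,y)=\int\Psi_y\big(X,9s_P(X)\big)\,dP(X).$$

The *stable mean* of $P$ is

$$\beta(P)=[\,b(P,z)\,],\qquad\text{where $z$ represents a median of }P.$$

**Theorem 2 (Stable Mean).** *For all $P,Q\in\mathcal P_1$, the following holds:*

*(P1) $\beta(P)$ does not depend on the median, on its representation, or on how ties between alignments are broken. Moreover, $\beta(\delta_X)=X$.*

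*(P2) $d(\beta(P),\beta(Q))\le Cn^2\,W(P,Q)$.*

*(P3) If $P$ is supported in the closed ball of radius $r_Z/20$ about a graph $Z$, then $\beta(P)$ is the unique Fréchet mean of $P$.*

Like the Fréchet mean in [11, Theorem 1], the stable mean is an average of representations of the data. It therefore preserves closed convex constraints that do not depend on the labeling, such as being undirected with weights in $[0,1]$.

### 3.4 A Strong Law of Large Numbers

**Theorem 3 (Law of Large Numbers).** *If $P\in\mathcal P_1$, then $\beta(P_N)\to\beta(P)$ almost surely. If $P\in\mathcal P_2$, then for every $N\ge1$,*

$$\mathbf E\,d\big(\beta(P_N),\beta(P)\big)^2\le \frac{Cn^4\sigma(P)^2}{N}.$$

### 3.5 A Central Limit Theorem

For a point mass we have $\beta(P_N)=\beta(P)$, so there is nothing to prove. For any other $P\in\mathcal P_2$, fix a representation $z$ of a median and put

$$m=b(P,z),\qquad f(X)=\Psi_z\big(X,9s_P(X)\big),\qquad u(X)=9\,\partial_\tau\Psi_z\big(X,9s_P(X)\big).$$

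The derivative exists and is bounded (Lemma 1 in the appendix).

**Theorem 4 (Central Limit Theorem).** *Let $P\in\mathcal P_2$ not be a point mass. There are representations $m_N$ of $\beta(P_N)$, optimally aligned with $m$, such that*

$$\sqrt N\,(m_N-m)=\frac1{\sqrt N}\sum_{i=1}^N\varphi(X_i)+o_P(1),$$

*where*

$$\varphi(Y)=f(Y)-m+\int u(X)\,\big(d(X,Y)-s_P(X)\big)\,dP(X).$$

*Consequently, $\sqrt N(m_N-m)$ converges in law to the centered Gaussian distribution with covariance $\int\varphi\varphi^\top dP$.*

The distribution may have many Fréchet means, its alignments may be ambiguous, and $\beta(P)$ may have automorphisms. The covariance may be degenerate. In the situation of (P3), we have $u=0$ and $\varphi(X)=x_m(X)-m$ almost surely, which is the expansion in [11, Theorem 4].

Theorems 2–4 use the structure of graphs only through Theorem 1. They hold for any finite orthogonal group, with $n^2$ replaced by any $K\ge1$ for which $\|x-\Pi_t(x)x\|\le Kt$ always holds. Such a $K$ exists because there are finitely many sets $S$ of generators and each seminorm $\max_{g\in S}\|gx-x\|$ vanishes exactly on the fixed space of $S$.

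### 3.6 Optimality among All Means

**Theorem 5 (Lower Bounds).** *Let $\mu$ be any mean.*

*(L1) $R_N(\mu)\ge c\min\{1,n^4/N\}$ for every $N\ge1$.*

*(L2) If $d(\mu(P),\mu(Q))\le\ell\,W(P,Q)$ for all $P,Q\in\mathcal P_2$, then $\ell\ge cn^2$.*

*(L3) Let $n\ge27$ and $R_N(\mu)<1/1600$ for some $N$. Then there is a finitely supported $P$ with $\sigma(P)>0$ such that $\mu(P)$ is not a Fréchet mean of $P$ and has distance at least $cn^2\sigma(P)$ from its support.*

Together with Theorem 3 and the bound $R_N\le1$ for Fréchet means, (L1) gives

$$c\min\{1,n^4/N\}\ \le\ \inf_\mu R_N(\mu)\ \le\ C\min\{1,n^4/N\}.$$

Statement (L2) shows that (P2) has optimal order.

The stable mean can be much more symmetric than the data and can lie far from them. By (P2), its distance from a Fréchet mean is at most $Cn^2\sigma(P)$. Statement (L3) shows that a displacement of this order occurs for every mean whose risk tends to zero. It also shows that, for $n\ge27$, the risk of the Fréchet mean never falls below $1/1600$.

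The lower bounds are worst-case statements, and their proofs use real edge weights. We make no such claim for unweighted data.

### 3.7 The Stable Mean of Sample Means

The displacement can be reduced by averaging in blocks first. Let $P^{(k)}$ be the law of a measurably chosen Fréchet sample mean of $k$ independent graphs from $P$, and put $\beta_k(P)=\beta(P^{(k)})$.

**Corollary 1.** *Let $P\in\mathcal P_2$. For fixed $k$, the stable mean of the Fréchet sample means of disjoint blocks of size $k$ is a strongly consistent estimator of $\beta_k(P)$, and it is asymptotically normal in the sense of Theorem 4. If $P$ has a unique Fréchet mean $M$, then $\beta_k(P)\to M$ as $k\to\infty$.*

## 4 Conclusion

The domain of graphs admits a mean for which the law of large numbers and the central limit theorem hold under the same moment conditions as in a vector space. Unknown vertex correspondence multiplies the worst-case sample size by a factor of order $n^4$, and no choice of mean or estimator avoids this.

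The results are statistical. Evaluating the stable mean requires graph matching and a search for near-symmetries, and we give no efficient algorithm. The optimal order for unweighted graphs remains open.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $S=\{g:\|gx-x\|\le t\}$ and $H=\Gamma_t(x)$. The group $H$ acts on ordered pairs $e$ of vertices, and

$$\sum_e\|x_{ge}-x_e\|^2\le t^2\qquad(g\in S).\tag{2}$$

The projection $\Pi_t(x)$ replaces each entry by the average over its orbit. Since there are $n^2$ entries, it suffices to show that

$$\|x_e-x_{e'}\|\le60\,nt\qquad\text{for }e,e'\text{ in the same orbit }O.\tag{3}$$

Let $A$ and $B$ be the sets of first and second coordinates of pairs in $O$. They are orbits of $H$ on vertices. We may assume that they are not both singletons. In Steps 1 and 2, orbits of groups are taken on $A\cup B$.

*Step 1: a greedy forest.* Start with $H_0=\{1\}$. Let $a_l$ be the number of orbits of $H_{l-1}$ minus the number of orbits of $H$. While $a_l>0$, choose $g_l\in S$ so that $H_l=\langle H_{l-1},g_l\rangle$ has as few orbits as possible. Put $j_l=a_l-a_{l+1}$, so that $1\le j_l\le a_l$.

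At stage $l$, add $j_l$ edges of the form $\{v,g_lv\}$, with label $l$, so that the components of the resulting forest are the orbits of $H_l$. The final forest consists of spanning trees of $A$ and $B$.

Put $\kappa=\max_l a_l/j_l\ge1$. Then

$$\sum_l\sqrt{j_l}\le\sqrt\kappa\sum_l\frac{j_l}{\sqrt{a_l}}\le2\sqrt\kappa\sum_l\big(\sqrt{a_l}-\sqrt{a_{l+1}}\big)\le2\sqrt{\kappa n}.\tag{4}$$

*Step 2: a small cell that is rarely disturbed.* Let the maximum defining $\kappa$ be attained at $l^*$, and write $a=a_{l^*}$ and $j=j_{l^*}$. Call the orbits of $H_{l^*-1}$ *cells*. There are more than $a$ cells. After transposing $x$ and $O$ if necessary, $A$ contains more than $a/2$ of them.

By the greedy choice, adjoining any $g\in S$ to $H_{l^*-1}$ lowers the number of orbits by at most $j$. A cell that $g$ does not map onto itself is merged with another cell. Hence $g$ preserves all but at most $2j$ cells.

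Call a forest edge with label $l$ *bad* for a cell $\alpha$ if $g_l\alpha\ne\alpha$, and let $\nu(\alpha)$ count these edges. Edges with $l<l^*$ are never bad, and exactly $a$ edges have $l\ge l^*$. Thus $\sum_\alpha\nu(\alpha)\le2ja$, and

$$\sum_{\alpha\subseteq A}\Big(\frac{|\alpha|}n+\frac{\nu(\alpha)}{2ja}\Big)\le2.$$

So some cell $\alpha\subseteq A$ satisfies $|\alpha|\le4n/a$ and $\nu(\alpha)\le8j$.

Delete the edges that are bad for $\alpha$ from the tree on $B$. Let $B_0$ contain one vertex of each remaining component. The set $D=O\cap(\alpha\times B_0)$ satisfies

$$|D|\le\frac{4n}a(8j+1)\le\frac{36n}\kappa.\tag{5}$$

*Step 3: routes to $D$.* A *step* applies an element of $S$, or its inverse, to both coordinates of a pair. Given a pair in $O$, first move its first coordinate into $\alpha$ along a tree path, using $g_l^{\pm1}$ for an edge with label $l$. Then move the current second coordinate to $B_0$ along a tree path without bad edges. The first coordinate stays in $\alpha$ during this second phase.

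Hence every pair in $O$ has a *route* to $D$ with at most $2j_l$ steps of label $l$, for each $l$.

*Step 4: joining routes.* Partition $O$ into at most $|D|$ classes according to the endpoints of the routes. Since $O$ is connected by steps, there is a sequence of distinct classes from the class of $e$ to that of $e'$ in which consecutive classes are joined by one step. Any two pairs in one class are joined by a route followed by a reversed route.

We obtain a walk from $e$ to $e'$ made of at most $2|D|$ routes and at most $|D|$ joining steps. Erase its loops. The remaining route steps of label $l$ are distinct, and there are at most $4|D|j_l$ of them. By (2) and the Cauchy–Schwarz inequality, the norms of the increments of $x$ along them sum to at most $2t\sqrt{|D|j_l}$. Each joining step contributes at most $t$. By (4) and (5),

$$\|x_e-x_{e'}\|\le t\Big(|D|+2\sqrt{|D|}\sum_l\sqrt{j_l}\Big)\le t\,(36n+24n).$$

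This proves (3). ∎

### A.2 Properties of the Smoothing

Put $K=60n^2$ and $L=25K$.

**Lemma 1.**

(a) *$\Phi(gx,\tau)=g\Phi(x,\tau)$, $\Phi(x,0)=x$, and $\|\Phi(x,\tau)\|\le\|x\|$. The map $\tau\mapsto\Phi(x,\tau)$ is smooth for $\tau>0$.*

(b) *$\|\Phi(x,\tau)-\Phi(x',\tau')\|\le L\big(\|x-x'\|+|\tau-\tau'|\big)$.*

(c) *If $[x]=[x']$, then $\|\Phi(x,\tau)-\Phi(x',\tau)\|\le2L\big(\|x-x'\|-\tau\big)_+$.*

*Proof.* (a) We have $\Gamma_t(gx)=g\Gamma_t(x)g^{-1}$, the group $\Gamma_0(x)$ fixes $x$, and projections are contractions. Smoothness follows from $\Phi(x,\tau)=\int_0^\infty\tau^{-1}\omega(t/\tau)\Pi_t(x)x\,dt$.

(b) Suppose first that $\tau>0$ and $h:=2\|x-x'\|+2|\tau-\tau'|\le\tau$. For $v\in[1,2]$, the triangle inequality gives

$$\Gamma_{v\tau-h}(x)\subseteq\Gamma_{v\tau'}(x')\subseteq\Gamma_{v\tau+h}(x).$$

Write $\Pi_t=\Pi_t(x)$. In the order $\preceq$ of symmetric operators, both $\Pi_{v\tau}$ and $\Pi_{v\tau'}(x')$ lie between $\Pi_{v\tau+h}$ and $\Pi_{v\tau-h}$. Hence $U=\int_1^2\omega(v)\big(\Pi_{v\tau'}(x')-\Pi_{v\tau}\big)dv$ satisfies

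$$\pm U\preceq\frac2\tau\int_\tau^{2\tau}(\Pi_{t-h}-\Pi_{t+h})\,dt=\frac2\tau\Big(\int_{\tau-h}^{\tau+h}\Pi_t\,dt-\int_{2\tau-h}^{2\tau+h}\Pi_t\,dt\Big)\preceq\frac{4h}\tau\,(I-\Pi_{3\tau}).$$

Thus $\|U\|\le4h/\tau$. The positive semidefinite operator $\frac{4h}\tau(I-\Pi_{3\tau})-U$ has zero quadratic form on the range of $\Pi_{3\tau}$. It therefore vanishes there, and so does $U$. Theorem 1 now gives

$$\|Ux\|\le\frac{4h}\tau\|x-\Pi_{3\tau}x\|\le12Kh.$$

The difference $\Phi(x',\tau')-\Phi(x,\tau)$ equals $Ux$ plus a contraction applied to $x'-x$. This proves (b) locally on $\mathcal X\times(0,\infty)$. Subdividing line segments gives the global bound. It extends to $\tau=0$ because $\|\Phi(x,\tau)-x\|\le2K\tau$.

(c) Let $x'=gx$. If $\|gx-x\|\le\tau$, then $g\in\Gamma_{v\tau}(x)$ for all $v\ge1$, so $\Phi(x',\tau)=g\Phi(x,\tau)=\Phi(x,\tau)$. Otherwise, raise $\tau$ to $\|x-x'\|$ in both terms and apply (b) twice. ∎

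We shall repeatedly use the elementary inequalities

$$|s_P(Y)-s_P(Y')|\le d(Y,Y')\le s_P(Y)+s_P(Y'),\qquad|s_P(Y)-s_Q(Y)|\le W(P,Q).\tag{6}$$

In particular, $d(X,Z)\le2s_P(X)$ for every median $Z$ of $P$.

**Lemma 2.** *Let $y\in\mathcal X$ and $Y=[y]$.*

(a) *If $\tau\ge2d(X,Y)$, then for all $X'$ and $\tau'\ge0$,*

$$\|\Psi_y(X,\tau)-\Psi_y(X',\tau')\|\le L\big(5d(X,X')+|\tau-\tau'|\big).$$

(b) *If $z$ represents a median $Z$ of $P\in\mathcal P_1$ and is optimally aligned with $y$, then*

$$\|b(P,z)-b(P,y)\|\le2L\big(2s_P(Y)-5s_P^*\big)_+ .$$

*Proof.* (a) Put $x=x_y(X)$, $x'=x_y(X')$ and $\delta=d(X,X')$. Choose $x''\in X$ with $\|x''-x'\|=\delta$. Then

$$\|x-x''\|\le d(X,Y)+d(X',Y)+\delta\le\tau+2\delta.$$

Apply Lemma 1(c) to $x,x''$ and Lemma 1(b) to $x'',x'$.

(b) By (6),

$$\|x_z(X)-x_y(X)\|\le d(X,Z)+d(Z,Y)+d(Y,X)\le2s_P(X)+2s_P^*+2s_P(Y).$$

Since $s_P(X)\ge s_P^*$, the right side exceeds $9s_P(X)$ by at most $2s_P(Y)-5s_P^*$. Apply Lemma 1(c) and integrate. ∎

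### A.3 Proof of Theorem 2

*(P1).* Let $z$ represent a median. Two representations of $X$ that are optimally aligned with $z$ differ by at most $4s_P(X)$. By Lemma 1(c), they have the same smoothing at scale $9s_P(X)$. So ties are irrelevant, and $b(P,gz)=g\,b(P,z)$. Lemma 2(b) shows that different medians give the same graph. For $P=\delta_X$, the median is $X$ and the smoothing scale is zero.

Lemma 2(b) now yields, for every $y\in\mathcal X$,

$$d\big(\beta(P),[b(P,y)]\big)\le2L\big(2s_P([y])-5s_P^*\big)_+ .\tag{7}$$

*(P2).* Put $w=W(P,Q)$, and let $y$ represent a median $Y$ of $Q$. By (6), $s_P(Y)\le s_P^*+2w$, so the right side of (7) is at most $8Lw$.

Let $(X,X')$ be an optimal coupling of $P$ and $Q$. Since $9s_Q(X')\ge2d(X',Y)$, Lemma 2(a) and (6) give

$$\big\|\Psi_y(X',9s_Q(X'))-\Psi_y(X,9s_P(X))\big\|\le L\big(14\,d(X,X')+9w\big).$$

Taking expectations gives $\|b(Q,y)-b(P,y)\|\le23Lw$. Hence $d(\beta(P),\beta(Q))\le31Lw$.

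*(P3).* We may assume $\rho=r_Z/20>0$. Fix $z\in Z$, and for $X$ in the support let $x$ be its representation within distance $\rho$ of $z$. Two such representations satisfy

$$\|x-x'\|\le2\rho,\qquad\|gx-x'\|\ge38\rho\quad(g\ne1).\tag{8}$$

By (6), a median has a representation $y$ within $2\rho$ of $z$. Then $\|x-y\|\le3\rho$ and $\|gx-y\|\ge37\rho$ for $g\neq1$, so $x_y(X)=x$. Since $18s_P(X)\le36\rho$, all groups occurring in the smoothing of $x$ are trivial. Thus $\beta(P)=[m]$ with $m=\mathbf E\,x$.

Let $y'\in\mathcal X$ be arbitrary. For independent $X,X'$ with law $P$, write $\tilde x=x_{y'}(X)$ and $\tilde x'=x_{y'}(X')$. Then

$$\mathbf E\,d(X,[y'])^2\ge\tfrac12\mathbf E\|\tilde x-\tilde x'\|^2\ge\tfrac12\mathbf E\|x-x'\|^2=\mathbf E\|x-m\|^2\ge\mathbf E\,d(X,[m])^2 .$$

So $[m]$ is a Fréchet mean. Equality in the first inequality forces $y'=\mathbf E\tilde x$. By (8), equality in the second forces $\tilde x=gx$ almost surely for a single $g$. Hence the Fréchet mean is unique. ∎

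### A.4 Proof of Theorem 3

For $P\in\mathcal P_1$, almost surely $P_N$ converges to $P$ weakly and in first moment. This is equivalent to $W(P_N,P)\to0$ [19, Theorem 6.9]. The strong law follows from (P2).

Now let $P\in\mathcal P_2$. Write $\sigma=\sigma(P)$, $s=s_P$ and $s_N=s_{P_N}$, and let $\|\cdot\|_2$ denote the $L^2$ norm of a random variable. An $\ell$-Lipschitz map from $\mathcal G$ to a Euclidean space has variance at most $\ell^2\sigma^2$ under $P$, as one sees by comparing it with its value at a Fréchet mean.

Put $\Delta_i=s_N(X_i)-s(X_i)$. Given $X_i$, this variable has expectation $-s(X_i)/N$ and variance at most $\sigma^2/N$. Since $\mathbf E\,s(X_i)^2\le4\sigma^2$,

$$\|\Delta_i\|_2\le\sqrt5\,\sigma/\sqrt N.\tag{9}$$

Let $z$ represent a median $Z$ of $P$. We first show that $z$ can replace a median of the sample. Put

$$V=\int s\,dP,\qquad V_N=\int s_N\,dP_N,\qquad\xi=s_N(Z)-s(Z)-(V_N-V).$$

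We have $V_N-V=\frac1N\sum_i\Delta_i+\int s\,d(P_N-P)$. Hence $\|\xi\|_2\le(2+\sqrt5)\sigma/\sqrt N\le5\sigma/\sqrt N$.

Moreover, $s(Z)\le V$, and $V_N\le2s_N^*$ by the triangle inequality. Therefore $s_N(Z)\le2s_N^*+\xi$. With $b_N=b(P_N,z)$, inequality (7) gives

$$d\big(\beta(P_N),[b_N]\big)\le2L\,(2\xi-s_N^*)_+\le4L|\xi|.\tag{10}$$

By Lemma 2(a), the map $f(X)=\Psi_z(X,9s(X))$ is $14L$-Lipschitz. Its expectation is $m=b(P,z)$. By Lemma 1(b),

$$\|b_N-m\|\le\frac{9L}N\sum_i|\Delta_i|+\Big\|\frac1N\sum_if(X_i)-m\Big\|.$$

Combining these estimates,

$$\big\|d(\beta(P_N),\beta(P))\big\|_2\le(20+9\sqrt5+14)\,\frac{L\sigma}{\sqrt N}\le\frac{55L\sigma}{\sqrt N}.\qquad∎$$

### A.5 Proof of Theorem 4

We keep the notation of Section A.4. As $P$ is not a point mass, $s>0$ everywhere and $V>0$. We have $s_N^*\ge V_N/2$, while $V_N\to V$ and $\xi\to0$ in probability. By (10), $b_N$ represents $\beta(P_N)$ with probability tending to one.

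By Lemma 1, $\|u\|\le9L$, and for $h\ge-s(X)$ we can write

$$\Psi_z\big(X,9(s(X)+h)\big)=f(X)+h\,u(X)+h\,\eta(X,h),$$

where $\|\eta\|\le18L$, $\eta(X,0)=0$, and $\eta(X,h)\to0$ as $h\to0$. Hence

$$b_N=\frac1N\sum_if(X_i)+\frac1N\sum_i\Delta_i\,u(X_i)+\frac1N\sum_i\Delta_i\,\eta(X_i,\Delta_i).\tag{11}$$

The last term has expected norm at most $\|\Delta_1\|_2\,\|\eta(X_1,\Delta_1)\|_2$. This is $o(N^{-1/2})$ by (9) and dominated convergence, because $\Delta_1\to0$ almost surely.

The middle term equals $N^{-2}\sum_{i,j}k(X_i,X_j)$, where

$$k(X,Y)=u(X)\big(d(X,Y)-s(X)\big).$$

Let $\bar k(Y)=\int k(X,Y)\,dP(X)$. The kernel $k(X,Y)-\bar k(Y)$ is square integrable and has mean zero in each variable separately. Its values at $(X_i,X_j)$ with $i\ne j$ are therefore uncorrelated for different sets $\{i,j\}$. Its $N$ diagonal values are integrable and identically distributed. So the middle term of (11) is $\frac1N\sum_j\bar k(X_j)+O_P(1/N)$.

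This proves the asserted expansion for $b_N$, with $\varphi=f-m+\bar k$ centered and square integrable.

In particular, $b_N\to m$ in probability. Since the orbit of $m$ is finite, $b_N$ is optimally aligned with $m$ with probability tending to one. Let $m_N=b_N$ when $b_N$ represents $\beta(P_N)$ and is optimally aligned with $m$. Otherwise let $m_N=x_m(\beta(P_N))$. The Euclidean central limit theorem completes the proof. ∎

### A.6 Proof of Theorem 5

*Step 1: a consequence of small risk.* Suppose that (1) holds with $R=\varepsilon^2$. Let $\mathcal A\subset\mathcal G$ be finite. Identify distributions on $\mathcal A$ with probability vectors, and call $P,Q$ *neighbors* if $\|\sqrt P-\sqrt Q\|\le1/(3\sqrt N)$. The total variation distance between $P^{\otimes N}$ and $Q^{\otimes N}$ is at most $\sqrt N\,\|\sqrt P-\sqrt Q\|$ [18, Section 2.4]. For neighbors it is thus at most $1/3$.

By Markov's inequality, the event $d(T,\mu(P))\le2\varepsilon\sigma(P)$ has probability at least $3/4$ under $P^{\otimes N}$. It then has probability greater than $1/4$ under $Q^{\otimes N}$, so it meets the corresponding event for $Q$. Therefore

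$$d(\mu(P),\mu(Q))\le4\varepsilon\operatorname{diam}\mathcal A\qquad\text{for neighbors }P,Q.\tag{12}$$

The square roots of any two distributions on $\mathcal A$ are joined by a great circle arc of length at most $\pi/2$ in the nonnegative orthant. The distributions are thus joined by at most $6\sqrt N$ steps between neighbors. Since $\mu(\delta_X)=X$, every $P$ on $\mathcal A$ and every $X\in\mathcal A$ satisfy

$$d(\mu(P),X)\le24\,\varepsilon\sqrt N\operatorname{diam}\mathcal A.\tag{13}$$

Taking $\mathcal A=\{X,X'\}$ and $P=\delta_{X'}$ gives $\varepsilon\ge1/(24\sqrt N)$. This proves (L1) for $n<27$. Point masses also give $\ell\ge1$, which proves (L2) for $n<27$. From now on let $n\ge27$.

*Step 2: a short loop of graphs.* Identify real weights with multiples of a unit vector in $\mathbb E$. Put

$$p=\lfloor(n-3)/6\rfloor,\qquad q=p+1,\qquad\lambda=2\pi/(pq).$$

Then $pq\ge\max\{20,n^2/60\}$.

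Let $z$ be the symmetric matrix of two disjoint cycles of lengths $3p$ and $3q$, with edge weights $7,14,21$ repeated periodically. The remaining vertices are isolated. An automorphism of $z$ rotates each cycle by a multiple of three and permutes the isolated vertices. Every other permutation moves $z$ by at least $7$.

Index every third vertex of the two cycles by $i\in\mathbb Z_p$ and $j\in\mathbb Z_q$, respectively. Let $w_\theta$ be the symmetric matrix that gives the edge between $i$ and $j$ the weight

$$(pq)^{-1/2}\cos\big(2\pi(i/p-j/q)-\theta\big)$$

and is zero elsewhere. The numbers $i/p-j/q$ run once through the multiples of $1/(pq)$ modulo one. Hence $w_0$ and $w_{\pi/2}$ are orthonormal. They are orthogonal to $z$, and $w_\theta=\cos\theta\,w_0+\sin\theta\,w_{\pi/2}$.

Each automorphism of $z$ rotates this plane by a multiple of $\lambda$. The automorphism $(i,j)\mapsto(i+1,j+1)$ rotates it by exactly $\lambda$. In particular, $\Pi_\lambda(w_0)w_0=0$, which shows that Theorem 1 has the right order.

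The graphs $X_\theta=[z+w_\theta]$, with $\theta\in\mathbb R/\lambda\mathbb Z$, form a loop. We have $d(X_\theta,X_{\theta'})\le|\theta-\theta'|$, so the loop has diameter at most $\lambda/2<1/4$.

*Step 3: an angle function.* Let $\mathcal B=\{Y:d(Y,X_0)\le1/2\}$, and define the $1$-Lipschitz function

$$\zeta(y)=\langle y,w_0\rangle+\mathrm i\,\langle y,w_{\pi/2}\rangle.$$

For $Y\in\mathcal B$, choose $y\in Y$ with $\|y-z\|\le3$ and put

$$\Theta(Y)=\arg\zeta(y)\in\mathbb R/\lambda\mathbb Z.$$

Two admissible choices of $y$ differ by a permutation that moves $z$ by at most $6$, hence by an automorphism. Some choice is within $1/2$ of $z+w_0$. Therefore $|\zeta(y)|\ge1/2$ for every choice, $\Theta$ is well defined, and $\Theta(X_\theta)=\theta$.

Any $Y,Y'\in\mathcal B$ have optimally aligned representations within $3/2$ and $5/2$ of $z$, respectively. The angle between two complex numbers of modulus at least $1/2$ is at most $\pi$ times their distance. Thus $\Theta$ is $\pi$-Lipschitz on $\mathcal B$.

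*Step 4: proof of (L2).* If $\ell\lambda\le1$, the continuous map

$$(\theta,t)\mapsto\mu\big((1-t)\delta_{X_\theta}+t\delta_{X_0}\big),\qquad0\le t\le1,$$

takes values in $\mathcal B$. Composing it with $\Theta$ contracts the identity map of the circle, which is impossible. Hence $\ell>1/\lambda\ge cn^2$.

*Step 5: an accurately estimable mean leaves $\mathcal B$.* Suppose $\varepsilon\le1/40$. We claim that $\mu(P)\notin\mathcal B$ for some $P$ with finite support on the loop.

Assume the contrary, and put $\vartheta(P)=\Theta(\mu(P))$. By (12), the values of $\vartheta$ at neighbors have distance less than $\lambda/3$.

Take a large integer $J$. Put $\theta_i=i\lambda/J$ and $\delta_i=\delta_{X_{\theta_i}}$, so that $\delta_J=\delta_0$. The triangles of distributions

$$\operatorname{conv}\{\delta_0,\delta_i,\delta_{i+1}\},\qquad1\le i\le J-2,$$

form a disc whose boundary consists of the segments $[\delta_i,\delta_{i+1}]$, $0\le i<J$. Subdivide this disc into triangles so small that adjacent vertices are neighbors.

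To each oriented edge assign the increment of $\vartheta$, represented in $(-\lambda/3,\lambda/3)$. The sum around a small triangle is a multiple of $\lambda$ of absolute value less than $\lambda$, so it is zero. The sum around the boundary of the disc is therefore zero.

On the other hand, apply (13) to $\mathcal A=\{X_{\theta_i},X_{\theta_{i+1}}\}$. If $J$ is large enough, $\vartheta$ stays within $\lambda/8$ of $\theta_i$ on the whole segment $[\delta_i,\delta_{i+1}]$. The increments on this segment then sum to $\theta_{i+1}-\theta_i=\lambda/J$. The boundary sum is $\lambda$, a contradiction.

*Step 6: proof of (L1) and (L3).* If $\varepsilon\le1/40$, take $P$ from Step 5. Apply (13) to its support together with $X_0$. This gives

$$\tfrac12<d(\mu(P),X_0)\le12\,\varepsilon\sqrt N\,\lambda.$$

So in all cases $\varepsilon\ge\min\{1/40,\ cn^2/\sqrt N\}$, which proves (L1).

Under the hypothesis of (L3) we may take $\varepsilon=1/40$. For the same $P$, the graph $\mu(P)$ has distance more than $1/4$ from the support. In particular, $P$ is not a point mass, and $0<\sigma(P)\le\lambda/2\le C/n^2$. Finally, every Fréchet mean lies within $\sigma(P)<1/4$ of the support. This proves (L3). ∎

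### A.7 Proof of Corollary 1

Let $M$ be a Fréchet mean of $P$ and $\hat M_k$ a Fréchet sample mean. The triangle inequality in $L^2(P_k)$ and the minimality of $\hat M_k$ give

$$d(\hat M_k,M)^2\le\frac4k\sum_{i=1}^kd(X_i,M)^2.$$

Thus $\mathbf E\,d(\hat M_k,M)^2\le4\sigma(P)^2$, so $P^{(k)}\in\mathcal P_2$. The sample means of disjoint blocks are independent with law $P^{(k)}$, and Theorems 3 and 4 apply to them.

If $M$ is unique, then $\hat M_k\to M$ almost surely. This is the strong law for Fréchet means in metric spaces whose closed bounded sets are compact [2, Theorem 2.3]. The second moment bound then gives $\mathbf E\,d(\hat M_k,M)\to0$. By (P2),

$$d(\beta_k(P),M)\le Cn^2\,W(P^{(k)},\delta_M)\to0.\qquad∎$$

## References

1. Aumann, G.: Über Räume mit Mittelbildungen. Math. Ann. 119, 210–215 (1944)
2. Bhattacharya, R., Patrangenaru, V.: Large sample theory of intrinsic and extrinsic sample means on manifolds I. Ann. Statist. 31, 1–29 (2003)
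3. Calissano, A., Feragen, A., Vantini, S.: Populations of unlabelled networks: graph space geometry and generalized geodesic principal components. Biometrika 111, 147–170 (2024)
4. De Lellis, C., Spadaro, E.: Q-valued functions revisited. Mem. Amer. Math. Soc. 211(991) (2011)
5. Eckmann, B.: Räume mit Mittelbildungen. Comment. Math. Helv. 28, 329–340 (1954)
6. Eltzner, B., Huckemann, S.: A smeary central limit theorem for manifolds with application to high-dimensional spheres. Ann. Statist. 47, 3360–3381 (2019)
7. Eriksson-Bique, S.: Quantitative bi-Lipschitz embeddings of bounded-curvature manifolds and orbifolds. Geom. Topol. 22, 1961–2026 (2018)
8. Hotz, T., Huckemann, S.: Intrinsic means on the circle: uniqueness, locus and asymptotics. Ann. Inst. Statist. Math. 67, 177–193 (2015)
9. Hundrieser, S., Eltzner, B., Huckemann, S.: A lower bound for estimating Fréchet means. arXiv:2402.12290 (2024)
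10. Jain, B.: Statistical graph space analysis. Pattern Recognition 60, 802–812 (2016)
11. Jain, B., Obermayer, K.: Large sample statistics in the domain of graphs. In: SSPR & SPR 2010. LNCS, vol. 6218. Springer (2010)
12. Jiang, X., Münger, A., Bunke, H.: On median graphs: properties, algorithms, and applications. IEEE Trans. PAMI 23(10), 1144–1151 (2001)
13. Kolaczyk, E., Lin, L., Rosenberg, S., Walters, J., Xu, J.: Averages of unlabeled networks: geometric characterization and asymptotic behavior. Ann. Statist. 48, 514–538 (2020)
14. Le Gouic, T., Paris, Q., Rigollet, P., Stromme, A.: Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. J. Eur. Math. Soc. 25, 2229–2250 (2023)
15. Mendel, M., Naor, A.: Spectral calculus and Lipschitz extension for barycentric metric spaces. Anal. Geom. Metr. Spaces 1, 163–199 (2013)
16. Mixon, D., Needham, T., Willey, N.: Certifiably correct Fréchet means in orbit spaces. arXiv:2610.24191 (2026)
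17. Sturm, K.-T.: Probability measures on metric spaces of nonpositive curvature. Contemp. Math. 338, 357–390 (2003)
18. Tsybakov, A.: Introduction to Nonparametric Estimation. Springer (2009)
19. Villani, C.: Optimal Transport: Old and New. Springer (2009)
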